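# Worst-Case Optimal Sampling for Strict Extent-Compatible Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extent-compatible control barrier functions keep the whole body of a system inside a safe set. In a $d$-dimensional workspace, the sampling based controller of Srinivasan, Abate, Nilsson, and Coogan needs at least order $\delta^{-(d-1)}$ boundary samples to leave the nominal input unchanged at clearance $\delta$. We show that the number of samples need not grow as $\delta\to0$. We assume Lipschitz data, boundary points that move in a Lipschitz way with the state, and a strict barrier condition that follows from the feasibility hypothesis of their sampling theorem. We construct a memoryless quadratic program controller that evaluates the safe function at no more than $n$ points per state, where $n$ is the state dimension. It is safe from any prescribed initial clearance $\varepsilon\in(0,\delta]$, at the price of a large Lipschitz constant. More generally, for geometry with $r$ bounded derivatives and a Lipschitz budget $L$ of at least a constant times $1/\delta$, we show that $O\big(1+\delta^{-(d-1)/r}/(1+L\varepsilon)\big)$ samples suffice, including when $\varepsilon=0$. For a velocity-controlled ball near an unknown wall, we prove that this order is optimal among deterministic memoryless filters. In that model, $n$ samples are also necessary if the sample set is upper semicontinuous in the state and independent of the nominal input.

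## I. Introduction

A robot is safe only if every part of its body stays in the safe region of its workspace. Control barrier functions (CBFs) enforce safety by correcting a nominal input with a quadratic program (QP) [2], but their standard form protects a single point. Srinivasan, Abate, Nilsson, and Coogan [1] introduced extent-compatible CBFs (Ec-CBFs) to protect the entire volume, or extent, of the system. Since the Ec-CBF condition consists of infinitely many inequalities, they prove that it is enough to impose tightened inequalities on a finite net of the extent boundary [1, Theorem 3].

The tightening is proportional to the spacing of the net. Confining the corrections to a layer of width $\delta$ along the edge of the safe set therefore takes at least order $\delta^{-(d-1)}$ samples and constraints at every state. This trade-off persists in later work. Lutkus, Chong, and Lindemann [3] build a nonsmooth barrier from nets of the robot and the obstacles, and subtract the sampling error. Wilkinson et al. [4] enforce a CBF at each point of a surface net and buffer the obstacles by its resolution. Cohen, Ong, Mestres, and Ames [5] give a general theory of infinitely many CBF constraints, including their reduction to finitely many. For strongly convex bodies, sampling can be avoided by solving a distance problem over the known geometry [6]. To our knowledge, no earlier sampling based safety filter for general extents has a sample count that stays bounded as $\delta\to0$, and no lower bound on this count was known.

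In this paper, we determine the worst-case order of the sample count. Under the regularity assumptions of Section II and a strict barrier condition, we prove the following for small $\delta$.

1. If the net points are Lipschitz in the state, then $n$ samples and $n$ barrier constraints per state suffice, from any prescribed initial clearance $\varepsilon\in(0,\delta]$ (Theorem 2).
2. If the safe function and the extent boundary have $r$ bounded derivatives, and the filter may have Lipschitz constant $L\geq C/\delta$, then
$$N=O\!\left(1+\frac{\delta^{-(d-1)/r}}{1+L\varepsilon}\right)$$
samples suffice (Theorem 3). With $\varepsilon=0$, which covers all safe initial states as in [1], the exponent drops from $d-1$ to $(d-1)/r$.
3. For a velocity-controlled ball near an unknown wall, no deterministic memoryless filter improves on this order. The number $n$ is also optimal there among upper semicontinuous sampling rules that ignore the nominal input (Theorem 4).

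The strict barrier condition follows from the feasibility hypothesis of [1, Theorem 3]. Our regularity assumptions on the extent are stronger than the continuous differentiability assumed there, while in the first result the safe function need only be Lipschitz.

We note that our $n$ samples are not found by searching for the most critical points. They are selected from the state alone, without looking at the safe function. Each boundary point is assigned a family of hyperplanes in the state space, which we call gates, and is inspected only near these gates. A trajectory heading for a collision must cross a gate of an endangered point, and at most $n$ gates meet at any state.

Several ingredients are borrowed. Staggered families with bounded overlap go back to Kolmogorov and Ostrand [8]. Intermittent enforcement of a single barrier, triggered in time, appears in [7]. Polynomial interpolation of semi-infinite constraints is used in [9]. Our lower bounds combine the standard hidden-bump method [10] with a flux estimate and with the classical theorem on separators of a cube [11].

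Section II fixes the setting and recalls the sampling theorem of [1]. Section III introduces gates and proves an invariance theorem for them. Section IV gives the QP controller, the sample bounds, and the lower bounds. Section V works out two case studies, and Section VI concludes.

## II. Mathematical Background

We study the system
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathcal D,\quad u\in U. \tag{1}$$
Here $\mathcal D\subseteq\mathbb R^n$ is open and convex, $U\subset\mathbb R^m$ is nonempty, compact, and convex, and $f,g$ are bounded and Lipschitz. Fix $M,V>0$ with $\|u\|\le M$ and $\|F(x,u)\|\le V$ on $\mathcal D\times U$. Statements about solutions refer to their interval of existence in $\mathcal D$.

The workspace is $\mathbb R^d$ with $d\ge2$. The *safe function* $h:\mathbb R^d\to\mathbb R$ is $A$-Lipschitz with $A>0$, and the *safe set* is $\mathcal C=\{h\ge0\}$. A continuously differentiable *extent function* $E:\mathcal D\times\mathbb R^d\to\mathbb R$ defines
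$$\mathcal E(x)=\{y: E(x,y)\le0\},\qquad \partial\mathcal E(x)=\{y:E(x,y)=0\},\qquad a(x,y)=\nabla_xE(x,y).$$
Throughout, we assume that the following hold for some $K\ge1$.

- **(E1)** The sets $\mathcal E(x)$ are nonempty and compact, and $x\mapsto\mathcal E(x)$ is $K$-Lipschitz in the Hausdorff distance.
- **(E2)** If $E(x,y)=0$, then $\|a(x,y)\|\le K$, and
$$\|a(x',y')-a(x,y)\|\le K\big(\|x'-x\|+\|y'-y\|\big)$$
whenever $\|x'-x\|+\|y'-y\|\le1$.

For example, both hold for a planar rigid body whose shape is a nonempty compact sublevel set of a $C^2$ function. Convexity is not required. The *clearance*
$$c(x)=\min_{y\in\mathcal E(x)}h(y)$$
is $AK$-Lipschitz by (E1), and $\mathcal E(x)\subseteq\mathcal C$ exactly when $c(x)\ge0$.

The controller of [1, Theorem 3] uses a finite $\tau$-net of $\partial\mathcal E(x)$, that is, a subset within distance $\tau$ of every boundary point. It projects the nominal input onto the set of $u\in U$ satisfying
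$$a(x,y^*)^TF(x,u)+\gamma h(y^*)\ge2(B+\gamma A)\tau\quad\text{for all net points }y^*. \tag{2}$$
Here $\gamma>0$, and the parameter $\tau$ of [1] is twice ours. We take $B$ to be a Lipschitz constant of $y\mapsto a(x,y)^TF(x,u)$, which is how it is used in the proof there. The theorem asserts safety provided that (2) is feasible at every state.

Suppose $f=0$ and some boundary point has $h(y)<A\tau$. The nearest net point then has $h(y^*)<2A\tau$, so (2) rejects even $u=0$, for every $\gamma$. The layer of corrections thus has width at least $A\tau$, while a $\tau$-net of a hypersurface has at least order $\tau^{-(d-1)}$ points.

The lower bounds use two classical facts.

*Transport formula* (see, e.g., [12]). Let $v$ be a bounded Lipschitz vector field on $\mathbb R^d$ with flow $\Phi_t$. For an open set $W$ and a compactly supported Lipschitz function $\chi$,
$$\int_{\Phi_t(W)}\chi-\int_W\chi=\int_0^t\!\int_{\Phi_s(W)}\operatorname{div}(\chi v)\,dx\,ds. \tag{3}$$

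*Poincaré–Miranda theorem* [13]. Let $q_1,\dots,q_d$ be continuous functions on a $d$-dimensional parallelepiped. If $q_i\ge0$ on one face of the $i$-th pair of opposite faces and $q_i\le0$ on the other, then the $q_i$ have a common zero.

## III. Gated Extent-Compatible Control Barrier Functions

### A. Problem Statement

**Problem 1.** Let $\delta>0$, $\varepsilon\in[0,\delta]$, $L>0$, and a continuous nominal controller $k:\mathcal D\to U$ be given. Find a feedback $u:\mathcal D\to U$ such that:

- **(R1)** every closed-loop solution with $c(x(0))\ge\varepsilon$ satisfies $\mathcal E(x(t))\subseteq\mathcal C$ for all $t\geq 0$;
- **(R2)** $u(x)=k(x)$ whenever $c(x)\ge\delta$;
- **(R3)** $\|u(x)-u(x')\|\le\|k(x)-k(x')\|+L\|x-x'\|$ for all $x,x'\in\mathcal D$.

We call such a feedback an *$(\varepsilon,\delta,L)$-controller*. Its *sample count* $N$ is the largest number of points at which $h$ is evaluated to compute a single value $u(x)$. The controller knows the system, the extent, and the constants in the assumptions. It has no memory and no other information about $h$.

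### B. Strict Ec-CBFs, Probes, and Gates

**Definition 1 (Strict Ec-CBF).** The function $h$ is a *strict Ec-CBF* with constants $\sigma,\delta_0>0$ if, for every $x$ with $c(x)\ge0$, some $u\in U$ satisfies
$$a(x,y)^TF(x,u)\ge\sigma\quad\text{for all }y\in\partial\mathcal E(x)\text{ with }h(y)\le\delta_0 .$$

This follows from the hypothesis of [1, Theorem 3]. Indeed, if $u$ satisfies (2), then comparison with the nearest net point gives
$$a(x,y)^TF(x,u)+\gamma h(y)\ge(B+\gamma A)\tau\quad\text{for all }y\in\partial\mathcal E(x).$$
So feasibility of (2) for one pair $(\tau,\gamma)$ gives Definition 1 with $\sigma=(B+\gamma A)\tau/2$ and $\delta_0=\sigma/\gamma$.

We next describe what the controller measures.

**Definition 2 (Probes).** Let $\lambda\ge\max\{1,AK\}$. A *$(\tau,\delta,\lambda)$-probe family* consists of $\lambda$-Lipschitz maps $y_j:\mathcal D\to\mathbb R^d$ and $\tilde h_j:\mathcal D\to\mathbb R$, for $j=1,\dots,P$, such that for every $x$ we have $y_j(x)\in\partial\mathcal E(x)$ and:

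- **(P1)** for each $y\in\partial\mathcal E(x)$ there is $j$ with $\|y-y_j(x)\|\le\tau$ and $\tilde h_j(x)\le h(y)+\delta/4$;
- **(P2)** for each $j$ there is $y\in\partial\mathcal E(x)$ with $\|y-y_j(x)\|\le\tau$ and $h(y)\le\tilde h_j(x)+\delta/4$.

We call $\tilde h_j(x)$ the *reading* of probe $j$, and we write $a_j(x)=a(x,y_j(x))$.

The basic example is a $\tau$-net $\{y_j(x)\}$ that is Lipschitz in $x$, with $A\tau\le\delta/4$ and $\tilde h_j(x)=h(y_j(x))$. We call these *point probes*. Each reading costs one sample. Points fixed on a rigid body are of this kind.

Fix $\theta\in(0,1]$ and define the finite set of *directions*
$$\mathcal N=\big\{\nu\in(\theta/\sqrt n)\,\mathbb Z^n:\ \|\nu\|\le K+4\theta\big\}.$$
Every vector of norm at most $K+3\theta$ lies within $\theta$ of $\mathcal N$.

**Lemma 1.** *There are real offsets $(o_\nu)_{\nu\in\mathcal N}$ and $\eta\in(0,1/4]$, depending only on $\mathcal N$, with the following property. For every $s>0$ and $x\in\mathbb R^n$, at most $n$ directions $\nu$ satisfy $\operatorname{dist}(\nu^Tx/s-o_\nu,\mathbb Z)\le\eta$.*

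*Proof.* Choose the offsets so that, together with $1$, they are linearly independent over $\mathbb Q$. Each set $S$ of $n+1$ directions satisfies a relation $\sum_{\nu\in S}b_\nu\nu=0$ with integers $b_\nu$ that are not all zero. Fix one such relation for each $S$. Then
$$\sum_{\nu\in S}b_\nu(\nu^Tx/s-o_\nu)=-\sum_{\nu\in S}b_\nu o_\nu\notin\mathbb Z .$$
If all $\nu\in S$ satisfied the inequality of the lemma, we would have
$$0<\operatorname{dist}\Big(\sum_{\nu\in S}b_\nu o_\nu,\mathbb Z\Big)\le\eta\sum_{\nu\in S}|b_\nu|.$$
This involves neither $x$ nor $s$. There are finitely many sets $S$, so a small enough $\eta$ rules out all of them. ∎

Given a probe family, $\varepsilon\in(0,\delta]$, and $Q\in\{1,\dots,P\}$, put
$$R=\frac{\varepsilon}{4\lambda},\qquad s=\frac{\theta R}{Q},\qquad \phi_\nu(x)=\frac{\nu^Tx}{s}-o_\nu . \tag{4}$$

**Definition 3 (Gates).** The *gates* are the sets $\{\phi_\nu=i\}$ with $\nu\in\mathcal N$ and $i\in\mathbb Z$. The direction $\nu$ is *armed at $x$* if $\phi_\nu(x)$ is an integer $i$ and some probe $j\equiv i\pmod Q$ satisfies
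$$\tilde h_j(x)\le\delta/2\quad\text{and}\quad\|\nu-a_j(x)\|\le5\theta .$$

The invariance theorem of [1] asks for infinitely many inequalities at every state. The next theorem asks for at most $n$, and only on the gates, which have measure zero.

**Theorem 1.** *Consider a $(\tau,\delta,\lambda)$-probe family with $K(\delta+\tau)\le\theta$, and gates given by (4) with $0<\varepsilon\le\delta$. Let $x(\cdot)$ be a continuous, piecewise $C^1$ curve in $\mathcal D$, with right derivative $\dot x$ and $c(x(0))\ge\varepsilon$. Suppose that*
$$\nu^T\dot x(t)>0\quad\text{whenever }c(x(t))>0\text{ and }\nu\text{ is armed at }x(t). \tag{5}$$
*Then $c(x(t))>0$ for all $t\ge0$.*

*Proof.* Suppose not, and let $\bar t>0$ be the first time with $c(x(\bar t))=0$. Put $\bar x=x(\bar t)$, and choose $\bar y\in\mathcal E(\bar x)$ with $h(\bar y)=0$. For $t<\bar t$ the clearance is positive, so $E(x(t),\bar y)>0$. By continuity, $E(\bar x,\bar y)=0$. Put $\bar a=a(\bar x,\bar y)$.

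Since $c$ is $\lambda$-Lipschitz, $\|x(0)-\bar x\|\ge\varepsilon/\lambda>R$. Let $t_0$ be the last time before $\bar t$ with $\|x(t_0)-\bar x\|=R$. Write $x_0=x(t_0)$, and let $e=(\bar x-x_0)/R$, which is a unit vector.

We first find a direction in which the curve makes definite progress. Since $E(x_0,\bar y)>E(\bar x,\bar y)$, the mean value theorem gives $a(\tilde x,\bar y)^Te<0$ for some $\tilde x$ between $x_0$ and $\bar x$. By (E2), $\|a(\tilde x,\bar y)-\bar a\|\le KR\le\theta$, so $\bar a^Te<\theta$. Choose $\nu\in\mathcal N$ within $\theta$ of $\bar a-3\theta e$. Then
$$\|\nu-\bar a\|\le4\theta,\qquad \nu^Te\le\bar a^Te-3\theta+\theta<-\theta .$$
Consequently,
$$\phi_\nu(x_0)-\phi_\nu(\bar x)>\theta R/s=Q. \tag{6}$$

Next we find a probe that detects the danger. By (P1), some $j$ has $\|y_j(\bar x)-\bar y\|\le\tau$ and $\tilde h_j(\bar x)\le\delta/4$. For $t\in[t_0,\bar t]$ we have $\|x(t)-\bar x\|\le R$, so (E2) gives
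$$\|a_j(x(t))-\bar a\|\le K(R+\lambda R+\tau)\le K(\delta+\tau)\le\theta .$$
Hence, throughout $[t_0,\bar t]$,
$$\tilde h_j(x(t))\le\delta/4+\lambda R\le\delta/2,\qquad \|\nu-a_j(x(t))\|\le5\theta. \tag{7}$$

By (6), some integer $i\equiv j\pmod Q$ lies strictly between $\phi_\nu(\bar x)$ and $\phi_\nu(x_0)$. Let $t^*$ be the last time in $[t_0,\bar t]$ with $\phi_\nu(x(t^*))=i$. Then $t^*<\bar t$ and $\phi_\nu(x(t))<i$ on $(t^*,\bar t]$, so $\nu^T\dot x(t^*)\le0$. However, $c(x(t^*))>0$, and $\nu$ is armed at $x(t^*)$ by (7). This contradicts (5). ∎

We now enforce (5) with a Lipschitz feedback.

## IV. Minimally Invasive Quadratic Program Controller

### A. Set Invariance with $n$ Samples

Let $h$ be a strict Ec-CBF, and take
$$\theta=\min\{1,\sigma/(14V)\}. \tag{8}$$
Write $\operatorname{sat}(t)=\min\{1,\max\{0,t\}\}$, and define
$$\omega_{\nu j}(x)=\operatorname{sat}\!\Big(3-\frac{4\tilde h_j(x)}{\delta}\Big)\operatorname{sat}\!\Big(6-\frac{\|\nu-a_j(x)\|}{\theta}\Big).$$
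We use either the *gated weights*
$$w_\nu(x)=\max_{i\in\mathbb Z}\ \max_{j\equiv i\ (\mathrm{mod}\ Q)}\operatorname{sat}\!\Big(1-\frac{|\phi_\nu(x)-i|}{\eta}\Big)\,\omega_{\nu j}(x) \tag{9}$$
or the *ungated weights*
$$w_\nu(x)=\max_{1\le j\le P}\omega_{\nu j}(x). \tag{10}$$
The controller $u_{\rm QP}(x)$ is the $u$-component of the solution of
$$\begin{aligned}\min_{u\in U,\ \xi}\quad&\|u-k(x)\|^2+\frac{64M^2}{\sigma^2}\sum_{\nu:\,w_\nu(x)>0}w_\nu(x)\,\xi_\nu^2\\ \text{s.t.}\quad&\nu^TF(x,u)+\xi_\nu\ge\sigma/2\quad\text{for all }\nu\text{ with }w_\nu(x)>0 .\end{aligned} \tag{11}$$
This program is always feasible and has a unique solution. The slacks $\xi_\nu$ make the solution Lipschitz, and we show that they are too small to compromise safety.

**Theorem 2.** *Let $h$ be a strict Ec-CBF, and let $\theta$ be given by (8). Consider a $(\tau,\delta,\lambda)$-probe family with $\delta\le\delta_0$ and $K(\delta+\tau)\le\theta$. There is $C_1\ge1$, depending only on the system (1) and on $K,\sigma,\lambda$, such that the following hold for every continuous $k:\mathcal D\to U$.*

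*(a) Let $0<\varepsilon\le\delta$ and $Q\in\{1,\dots,P\}$. With the gated weights, $u_{\rm QP}$ is an $(\varepsilon,\delta,C_1Q/\varepsilon)$-controller. At each state it needs at most $n\lceil P/Q\rceil$ readings, and (11) has at most $n$ barrier constraints. In particular, point probes with $Q=P$ give sample count $N\le n$.*

*(b) With the ungated weights, $u_{\rm QP}$ is a $(0,\delta,C_1/\delta)$-controller. It needs $P$ readings, and (11) has at most $|\mathcal N|$ barrier constraints, a number independent of $\delta$.*

*Proof.* *Counting.* In case (a), the factor multiplying $\omega_{\nu j}$ in (9) vanishes unless $|\phi_\nu(x)-i|\le\eta$. By Lemma 1, at most $n$ pairs $(\nu,i)$ pass this test, and the test does not involve $h$. Each such pair involves at most $\lceil P/Q\rceil$ probes. The counts in case (b) are immediate.

*Requirement (R2).* Suppose $w_\nu(x)>0$. Then some $j$ has $\tilde h_j(x)<3\delta/4$ and $\|\nu-a_j(x)\|<6\theta$. By (P2), (E2), and $K\tau\le\theta$, there is $y\in\partial\mathcal E(x)$ with
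$$h(y)<\delta,\qquad\|\nu-a(x,y)\|\le7\theta. \tag{12}$$
If $c(x)\ge\delta$, no such $y$ exists. All weights then vanish, and $u_{\rm QP}(x)=k(x)$.

*Bound on the slacks.* Let $c(x)\ge0$, and let $u^*$ be the input from Definition 1. For each $\nu$ with $w_\nu(x)>0$, (12) and (8) give
$$\nu^TF(x,u^*)\ge\sigma-7\theta V\ge\sigma/2 .$$
So $(u^*,0)$ is feasible for (11), and the optimal cost is at most $4M^2$. Therefore $|\xi_\nu|\le\sigma/4$ at the optimum whenever $w_\nu(x)=1$. That is,
$$c(x)\ge0\ \text{ and }\ w_\nu(x)=1\quad\Longrightarrow\quad\nu^TF(x,u_{\rm QP}(x))\ge\sigma/4. \tag{13}$$

*Requirement (R3).* Let $\Gamma=Q/\varepsilon$ in case (a) and $\Gamma=1/\delta$ in case (b). In both cases $\Gamma\ge1/\delta\ge1$. Below, $C$ denotes constants with the same dependence as $C_1$.

By (E2) and convexity of $\mathcal D$, each $a_j$ is $K(1+\lambda)$-Lipschitz. Hence each $\omega_{\nu j}$ is $C/\delta$-Lipschitz. In case (a) we also have $\|\nabla\phi_\nu\|=4\lambda Q\|\nu\|/(\theta\varepsilon)$. Taking maxima preserves a common Lipschitz constant, so each $w_\nu$ is $C\Gamma$-Lipschitz.

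Eliminating the slacks shows that $u_{\rm QP}(x)$ minimizes $\|u-k(x)\|^2+G(x,u)$ over $U$, where
$$G(x,u)=\frac{64M^2}{\sigma^2}\sum_{\nu\in\mathcal N}w_\nu(x)\big(\sigma/2-\nu^TF(x,u)\big)_+^2 .$$
This function is convex and $C^1$ in $u$, with
$$\nabla_uG(x,u)=-\frac{128M^2}{\sigma^2}\sum_{\nu\in\mathcal N}w_\nu(x)\big(\sigma/2-\nu^TF(x,u)\big)_+\,g(x)^T\nu .$$
Each term is a product of bounded Lipschitz functions. So $\nabla_uG$ is $C\Gamma$-Lipschitz in $x$, uniformly in $u\in U$.

Let $u=u_{\rm QP}(x)$ and $u'=u_{\rm QP}(x')$. Adding the two first-order optimality conditions and using monotonicity of $\nabla_uG(x,\cdot)$ gives
$$2\|u-u'\|^2\le\big(2k(x)-2k(x')+\nabla_uG(x',u')-\nabla_uG(x,u')\big)^T(u-u').$$
The Cauchy–Schwarz inequality yields (R3) with $L=C_1\Gamma$. In particular, $u_{\rm QP}$ is continuous and closed-loop solutions are $C^1$.

*Requirement (R1) in case (a).* If $\nu$ is armed at $x$, then $w_\nu(x)=1$. Thus (13) implies (5), and Theorem 1 applies.

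*Requirement (R1) in case (b).* Let $c(x)\ge0$, and let $y\in\partial\mathcal E(x)$ satisfy $h(y)\le0$. Take $j$ from (P1), and take $\nu\in\mathcal N$ within $\theta$ of $a(x,y)$. Then $\tilde h_j(x)\le\delta/4$ and $\|\nu-a_j(x)\|\le2\theta$, so $w_\nu(x)=1$. By (13),
$$a(x,y)^TF(x,u_{\rm QP}(x))\ge\sigma/4-\theta V>0. \tag{14}$$

Suppose a solution with $c(x(0))\ge0$ reaches negative clearance, and let $t_0$ be the infimum of the times at which it does. Then $c(x(t_0))\ge0$. There are times $t_i>t_0$ with $t_i\to t_0$, and points $z_i\in\mathcal E(x(t_i))$ with $h(z_i)<0$.

Since $E(x(t_0),z_i)>0$, there is a first time $s_i\in(t_0,t_i]$ with $E(x(s_i),z_i)=0$. At that time, $a(x(s_i),z_i)^T\dot x(s_i)\le0$. The points $z_i$ are bounded by (E1). Any limit point $y$ satisfies
$$y\in\partial\mathcal E(x(t_0)),\qquad h(y)\le0,\qquad a(x(t_0),y)^T\dot x(t_0)\le0 .$$
This contradicts (14). ∎

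**Remark 1.** The gated controller remains safe under a sufficiently fast zero-order hold. Let $k$ be $L_k$-Lipschitz, let $L=C_1Q/\varepsilon$, and let $\Delta$ be the hold period. The held input differs from $u_{\rm QP}(x(t))$ by at most $(L_k+L)V\Delta$. By (13), condition (5) still holds if
$$(K+4\theta)\,\sup\|g\|\,(L_k+L)V\Delta<\sigma/4 .$$
Fewer samples per update are thus paid for by more frequent updates.

### B. Higher-Order Sampling

When the geometry is smooth, a single probe can cover a much larger part of the boundary. For an integer $r\ge1$, consider the following assumption.

- **(H$_r$)** There are finitely many Lipschitz maps $p_i:\mathcal D\times[0,1]^{d-1}\to\mathbb R^d$ with $\partial\mathcal E(x)=\bigcup_ip_i(x,[0,1]^{d-1})$ for all $x$. If $r\ge2$, then $h$ and the maps $p_i(x,\cdot)$ are $C^r$, with derivatives of orders $1,\dots,r$ bounded uniformly in $x$.

**Theorem 3.** *Let $h$ be a strict Ec-CBF, and assume (H$_r$). There are $C_2,\delta_1>0$ such that the following holds whenever $0<\delta\le\delta_1$, $0\le\varepsilon\le\delta$, and $L\ge C_2/\delta$. With suitable probes and weights, (11) is an $(\varepsilon,\delta,L)$-controller for every continuous $k:\mathcal D\to U$. It evaluates $h$ only on $\partial\mathcal E(x)$, and its sample count satisfies*
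$$N\le C_2\left(1+\frac{\delta^{-(d-1)/r}}{1+L\varepsilon}\right). \tag{15}$$
*The constants and the sample locations depend on $h$ only through $A$, $\sigma$, $\delta_0$, and the derivative bounds in (H$_r$).*

*Proof.* Divide each parameter cube into cells of side $1/J$. In each cell, place a scaled copy of a fixed tensor grid with $r^{d-1}$ nodes. Let $\Pi$ denote interpolation at these nodes by polynomials of degree less than $r$ in each variable. Its norm $\Lambda$, from node values to the supremum norm on the cell, does not depend on $J$.

The operator $\Pi$ reproduces polynomials of total degree less than $r$. Comparing with a Taylor polynomial, or with a constant if $r=1$, gives
$$\big|\Pi[h(p_i(x,\cdot))]-h(p_i(x,\cdot))\big|\le CJ^{-r}$$
on each cell, uniformly in $x$, for some $C\ge1$. Choose $J=\lceil(4C/\delta)^{1/r}\rceil$, so that this error is at most $\delta/4$.

Assign one probe to each cell. If cell $j$ belongs to the patch $p_i$ and has center $z_j$, put
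$$y_j(x)=p_i(x,z_j),\qquad\tilde h_j(x)=\min_{z\in\text{cell }j}\Pi[h(p_i(x,\cdot))](z).$$
If $\ell$ is a Lipschitz constant of all the $p_i$, these maps are Lipschitz with constants $\ell$ and $\Lambda A\ell$. So $\lambda$ can be chosen independently of $\delta$.

Take $\tau=\ell\sqrt{d-1}/J$. Property (P1) holds by choosing a cell that contains a parameter of $y$. Property (P2) holds by taking $y=p_i(x,z)$ for a minimizing $z$. Since $\tau\to0$ as $\delta\to0$, Theorem 2 applies for all small $\delta$. There are $P=O(\delta^{-(d-1)/r})$ probes, and each reading costs $r^{d-1}$ samples.

Take $C_2\ge C_1$. If $L\varepsilon<C_1$, use Theorem 2(b). Its Lipschitz constant is $C_1/\delta\le L$, and
$$N\le r^{d-1}P\le r^{d-1}(1+C_1)\frac{P}{1+L\varepsilon}.$$
If $L\varepsilon\ge C_1$, use Theorem 2(a) with $Q=\min\{P,\lfloor L\varepsilon/C_1\rfloor\}$. Then $C_1Q/\varepsilon\le L$. Since $\lfloor L\varepsilon/C_1\rfloor\ge(1+L\varepsilon)/(4C_1)$,
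$$N\le nr^{d-1}\lceil P/Q\rceil\le nr^{d-1}\Big(1+\frac{4C_1P}{1+L\varepsilon}\Big).$$
In both cases, (15) follows after enlarging $C_2$. ∎

**Remark 2.** The count $N$ measures evaluations of $h$. The controller also loops over the fixed set $\mathcal N$ and, for $r\ge2$, minimizes a polynomial of fixed degree over a cube for each reading. We have not optimized the constants. In particular, $|\mathcal N|$ grows at least exponentially with $n$, and $\eta$ can be very small.

### C. Lower Bounds on the Number of Samples

We use the model of [1, Example 1] in dimension $d$, with a curved wall. Let
$$n=d,\quad\mathcal D=\mathbb R^d,\quad\dot x=u,\quad U=\{\|u\|\le1\},\quad E(x,y)=\|x-y\|^2-1. \tag{16}$$
Write $y=(\hat y,y_d)$ with $\hat y\in\mathbb R^{d-1}$, and let $e_i$ denote the coordinate vectors.

Fix a smooth function $\zeta$ on $[0,\infty)$ with $\zeta(0)=0$ and $0\le\zeta'\le1$, such that $\zeta'=1$ on $[0,1/100]$ and $\zeta'=0$ on $[1/25,\infty)$. Put $\psi(z)=\sqrt{1-\zeta(\|z\|^2)}$ for $z\in\mathbb R^{d-1}$. Then $\|\nabla\psi\|\le1/4$, every derivative of $\psi$ is bounded, and
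$$\psi(z)\ge\sqrt{1-\|z\|^2}\ \text{ for }\|z\|\le1,\quad\text{with equality for }\|z\|\le1/10. \tag{17}$$
Let $A_r=1+\max_{1\le i\le r}\sup\|D^i\psi\|$. Define $\mathcal H_r$ to be the class of functions $h(y)=\Psi(\hat y)-y_d$, where $\Psi$ is smooth, $\|\nabla\Psi\|\le1/2$, and $\|D^i\Psi\|\le A_r$ for $1\le i\le r$.

Every $h\in\mathcal H_r$ is a strict Ec-CBF with $\sigma=1/2$ and $\delta_0=1/4$. Indeed, $c(x)\ge0$ gives $\Psi(\hat x)\ge x_d+1$, so $h(y)\ge1/2-(y_d-x_d)$ on $\partial\mathcal E(x)$. If $h(y)\le1/4$, the input $u=-e_d$ therefore gives $a(x,y)^Tu=2(y_d-x_d)\ge1/2$. Assumption (H$_r$) holds by radially projecting the faces of a cube onto the sphere. Hence Theorems 2 and 3 apply uniformly over $\mathcal H_r$.

An *$N$-sample filter* is any deterministic rule that, given $x$ and $k$, queries $h$ at no more than $N$ points and returns an input in $U$. The points may lie anywhere in $\mathbb R^d$ and may depend on earlier answers. A query may return all derivatives of $h$ at its point.

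**Theorem 4.** *There are $C_3,\delta_2>0$, depending only on $d$ and $r$, with the following property. Let $0<\delta\le\delta_2$ and $0\le\varepsilon\le\delta$. Suppose an $N$-sample filter for (16) satisfies (R1) and (R2) for every $h\in\mathcal H_r$ and every Lipschitz $k:\mathbb R^d\to U$.*

*(a) If it also satisfies (R3) for all these $h$ and $k$, then $L>1/(6\delta)$ and*
$$N\ge\frac1{C_3}\left(1+\frac{\delta^{-(d-1)/r}}{1+L\varepsilon}\right).$$

*(b) Suppose that the set $Y_h(x)$ of queried points does not depend on $k$. Suppose also that it is upper semicontinuous, meaning that $\{x:Y_h(x)\cap S\ne\emptyset\}$ is closed for every $h\in\mathcal H_r$ and every closed $S$. Then $N\ge n$.*

*Proof.* We first construct the walls used in both parts. Let $H=C_0\delta$, where $C_0\ge4$ depends only on $d$ and is fixed in part (b). Take $\delta$ small enough that $H\le1$. Let $b:\mathbb R^{d-1}\to[0,1]$ be smooth and supported in the unit ball, with $b(0)=1$.

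Put $\beta=\kappa H^{1/r}$, where $\kappa$ is chosen so that $\sup\|D^ib\|/\kappa^i\le1/4$ for $1\le i\le r$. For $\|z\|\le1/20$, the functions
$$h_*(y)=\psi(\hat y)+H-y_d,\qquad h_z(y)=h_*(y)-H\,b\Big(\frac{\hat y-z}{\beta}\Big)$$
belong to $\mathcal H_r$. They agree outside the closed cylinder $S_z=\{y:\|\hat y-z\|\le\beta\}$.

The clearance for $h=\Psi(\hat y)-y_d\in\mathcal H_r$ is
$$c(x)=\min_{\|p\|\le1}\Big[\Psi(\hat x+p)-\sqrt{1-\|p\|^2}-x_d\Big], \tag{18}$$
and hence
$$|c(x)-c(0)+x_d|\le\|\hat x\|/2. \tag{19}$$
Write $c_*$ and $c_z$ for the clearances of $h_*$ and $h_z$. By (17), $c_*(0)=H$ and $c_z(0)=0$.

Let $Z_z$ be the set of states at which the filter, run on $h_*$, queries a point of $S_z$. Outside $Z_z$, the runs on $h_*$ and $h_z$ receive the same answers. By (R2),
$$x\notin Z_z\ \text{ and }\ c_*(x)\ge\delta\quad\Longrightarrow\quad\text{the filter run on }h_z\text{ returns }k(x). \tag{20}$$
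For any family of disjoint cylinders, each state belongs to at most $N$ of the corresponding sets $Z_z$.

*Part (a).* Take $k\equiv e_d$. For the bound on $L$, let $h(y)=-y_d$ and start at a state with clearance $\delta$, where $u=e_d$. If $L\le1/(6\delta)$, then $u_d\ge1/2$ within distance $3\delta$ of that state. The solution stays in this ball up to time $3\delta$, when its clearance is at most $-\delta/2$. This contradicts (R1).

For the bound on $N$, fix $\rho\in[\varepsilon,\delta]$ with $\rho>0$, and let
$$\Omega=\{x:\|\hat x\|\le2\rho,\ -4\rho\le x_d\le2\rho\}.$$
By (19), $c_*\ge H-3\rho\ge\delta$ on $\Omega$. Let $v$ be the closed-loop vector field for $h_z$, which is $L$-Lipschitz, and let $\Phi_t$ be its flow. By (20), the measurable set $O_z=\{x\in\Omega:v(x)\ne e_d\}$ is contained in $Z_z$. We bound its volume from below.

The set $W=\bigcup_{t\ge0}\Phi_t(\{c_z>\rho\})$ is open and forward invariant. By (19), it contains $\Omega\cap\{x_d\le-3\rho\}$. By (19) and (R1), it is disjoint from $\Omega\cap\{x_d>\rho\}$.

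Let $\chi(x)=\chi_1(\hat x)\chi_2(x_d)$, where $\chi_1(\hat x)=(1-\|\hat x\|/(2\rho))_+$. The function $\chi_2$ equals $1$ on $[-3\rho,\rho]$, vanishes outside $(-4\rho,2\rho)$, and is linear on the two remaining intervals. The position of $W$ gives
$$\int_W\partial_d\chi=\int_{\mathbb R^{d-1}}\chi_1=\alpha_d\,\rho^{d-1}$$
for a constant $\alpha_d>0$.

Since $\chi\ge0$ and $\Phi_t(W)\subseteq W$, the left side of (3) is nonpositive. Since $W$ is open, the indicator of $\Phi_s(W)$ converges pointwise to that of $W$ as $s\downarrow0$. Dividing (3) by $t$ and letting $t\downarrow0$ gives
$$0\ge\int_W\operatorname{div}(\chi v)=\alpha_d\,\rho^{d-1}+\int_W\operatorname{div}\big(\chi(v-e_d)\big).$$
A Lipschitz map has zero derivative almost everywhere on its zero set. So the last integrand vanishes almost everywhere outside $O_z$. Its absolute value is at most $4/\rho+dL$, because $\|\nabla\chi\|\le2/\rho$ and $\|v-e_d\|\le2$. Therefore
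$$\operatorname{vol}(O_z)\ge\frac{\alpha_d\,\rho^d}{4+dL\rho}.$$

We can choose at least a constant times $\delta^{-(d-1)/r}$ centers $z$ whose cylinders are disjoint. For these centers,
$$\sum_z\operatorname{vol}(O_z)\le N\operatorname{vol}(\Omega),$$
and $\operatorname{vol}(\Omega)$ is a constant times $\rho^d$. Hence $N$ is at least a positive constant times $\delta^{-(d-1)/r}/(1+L\rho)$. Take $\rho=\varepsilon$, or let $\rho\downarrow0$ if $\varepsilon=0$. Since $N$ is then a positive integer, we also have $N\ge1$, and (a) follows.

*Part (b).* Let $z_i=e_i/20\in\mathbb R^{d-1}$ for $i<d$, and let $z_d=0$. For small $\delta$, the cylinders $S_{z_i}$ are disjoint. The sets $Z_i:=Z_{z_i}$ are closed and independent of $k$ by hypothesis.

Since $\nabla\psi(z_i)=-z_i/\psi(z_i)$, the linear forms
$$\ell_i(x)=\nabla\psi(z_i)^T\hat x-x_d,\qquad i=1,\dots,d,$$
are linearly independent. So $\Omega'=\{x:|\ell_i(x)|\le2\delta\text{ for all }i\}$ is a parallelepiped on which $\|x\|\le C_d\delta$, for some $C_d$ depending only on $d$. Fix $C_0=4+2C_d$. Then (19) gives $c_*>\delta$ on $\Omega'$.

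We estimate $c_{z_i}$ on $\Omega'$ using (18). If $\|\hat x+p-z_i\|>\beta$, the bracket in (18) is at least $c_*(x)>\delta$. Otherwise, by (17) and Taylor's theorem, it is at least
$$\psi(\hat x+p)-\psi(p)-x_d=\ell_i(x)+O\big((\beta+\delta)\delta\big).$$
For small $\delta$, the bracket equals this expression at $p=z_i-\hat x$. Hence, for small $\delta$, we have $c_{z_i}\ge\delta\ge\varepsilon$ on the face $\ell_i=2\delta$, and $c_{z_i}<0$ on the face $\ell_i=-2\delta$.

We claim that no component of $\Omega'\setminus Z_i$ meets both of these faces. Otherwise, a smooth embedded arc in the open set $\{c_*>\delta\}\setminus Z_i$ would run from the first face to the second. Extend its unit tangent to a smooth, compactly supported field $k$ with $\|k\|\le1$. By (20), the arc is a closed-loop solution for $h_{z_i}$ and this $k$, which contradicts (R1). In particular, $Z_i$ is nonempty.

Define $q_i(x)=\operatorname{dist}(x,Z_i)$ on the components of $\Omega'\setminus Z_i$ that meet the face $\ell_i=2\delta$. Define $q_i(x)=-\operatorname{dist}(x,Z_i)$ on the rest of $\Omega'$. The components are relatively open, so $q_i$ is continuous. It is nonnegative on the first face and, by the claim, nonpositive on the second.

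By the Poincaré–Miranda theorem, the $q_i$ have a common zero. This state lies in every $Z_i$, so the filter run on $h_*$ queries $d=n$ disjoint cylinders there. ∎

**Remark 3.** The gated controller with point probes satisfies the hypothesis of (b) if it reads the assigned probes whenever $|\phi_\nu(x)-i|\le\eta$. So for the model (16), with small $\delta$ and $\varepsilon>0$, the least sample count in this class of filters is exactly $n$. Part (a) shows that both costs of the $n$-sample controller are unavoidable in this model. If $\varepsilon=0$, then $N$ is at least of order $\delta^{-(d-1)/r}$ for every $L$. If $N$ stays bounded as $\delta\to0$, then $L\varepsilon$ is at least of that order.

## V. Case Studies

We apply the results to the two systems considered in [1]. Both studies are analytical.

### A. Case Study 1: A Disk Near a Wall

Consider (16) with $d=2$ and $h(y)=-y_1$, so that $A=M=V=1$ and $K=2$. At a safe state $x_1\le-1$, so every boundary point with $h(y)\le0.1$ has $y_1-x_1\ge0.9$. The input $u=(-1,0)$ then verifies Definition 1 with $\delta_0=0.1$ and $\sigma=1.8$. Hence $\theta=1.8/14>0.128$.

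Place $198$ samples on the circle at angular spacing $\Delta=2\pi/198$. Group them into $66$ arcs of four nodes each, with shared endpoints, and use the cubic probes from the proof of Theorem 3. The fourth angular derivative of $h$ along the circle is bounded by $1$, so the interpolation error is at most
$$\Delta^4/24<4.3\times10^{-8}.$$
We may therefore take $\delta=2\times10^{-7}$ and $\tau=3\Delta/2<0.048$, which satisfy $K(\delta+\tau)\le\theta$. By Theorem 2(b), the controller is safe from every safe initial state, and it leaves the nominal input unchanged at clearance $2\times10^{-7}$ or more.

With the same samples, (2) rejects $u=0$ at every safe state with clearance below $2\sin(\pi/396)\approx1.6\times10^{-2}$, for every $\gamma$. Reducing this layer to $2\times10^{-7}$ would require more than $10^7$ samples. Any controller with so thin a layer has a large gain, as the proof of Theorem 4(a) shows.

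### B. Case Study 2: A Unicycle with Three Samples

Consider the unicycle
$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=u_2$$
on $\mathcal D=\mathbb R^3$, with $0\in U$ and a rigid elliptical extent. Definition 1 can fail here, for example when the side of the robot is tangent to a wall. Because the system has no drift, Theorem 1 can be used without it.

Let $h$ and $k$ be Lipschitz. Take $\theta=1$, body-fixed point probes with $K(\delta+\tau)\le1$, any $\varepsilon\in(0,\delta]$, and the gated weights (9) with $Q=P$. Define
$$u(x)=(1-\mu(x))\,k(x),\qquad\mu(x)=\max_{\nu\in\mathcal N}w_\nu(x)\operatorname{sat}\big(1-\nu^TF(x,k(x))\big).$$
This feedback is Lipschitz and takes values in $U$. It satisfies (R2) by (12), whose derivation does not use Definition 1.

It also satisfies (R1). A solution that meets a state with $\mu=1$ is constant, by uniqueness of solutions. Along any other solution we have $\mu<1$. An armed direction has $w_\nu=1$, so it must satisfy $\nu^TF(x,k(x))>0$. Then $\nu^T\dot x=(1-\mu)\,\nu^TF(x,k(x))>0$, and Theorem 1 applies.

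Thus three evaluations of $h$ per state keep the whole ellipse safe from initial clearance $\varepsilon$, for arbitrarily small $\delta$. The experiment in [1] used $200$. This particular feedback only brakes, so it may stop at a gate rather than steer around an obstacle.

## VI. Concluding Remarks

For strict Ec-CBFs with Lipschitz geometry, the number of samples need not grow as the layer of corrections shrinks. From a prescribed positive initial clearance, $n$ samples per state suffice if the Lipschitz constant of the controller is allowed to grow. For geometry with $r$ bounded derivatives, Theorems 3 and 4 determine the worst-case trade-off between sample count, layer width, initial clearance, and Lipschitz constant, up to constant factors, for small $\delta$ and $L\ge C_2/\delta$. The constants in our construction are large, and we have not tested it on hardware. Reducing them, and treating extents of higher relative degree, remain open.
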